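\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\vol}{\operatorname{vol}}

\title{Conversational Contextual Bandit with Explicit Answers:\\ Algorithm and Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conversational contextual bandit lets a recommender question the user about key-terms, in the hope that a few questions can replace a long exploration.
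Existing worst-case guarantees do not show such an effect.
They grow like $\sqrt T$, which is unavoidable when an answer is just one more noisy reward.
We study \emph{explicit} answers, in which the user says which of two key-terms she prefers and the agent may blend key-terms.
For $d$-dimensional contexts drawn from any known distribution, we design an algorithm whose regret with $B$ answers is $\tilde O(d\sqrt T\,2^{-B/(d-1)})$.
This is minimax optimal up to logarithmic factors until it falls to about $d^2$, even among agents that may ask arbitrary yes/no questions.
Thus every $d-1$ answers halve the regret, and logarithmically many answers change its exponent.
The algorithm rests on a geometric result: $\frac{d-1}{2}\log_2\frac1\epsilon+O(d\log\log\frac d\epsilon)$ comparisons suffice to $\epsilon$-optimize an unknown linear utility over any convex subset of the unit ball.
We also determine the optimal exponent for every conversation schedule and every error rate of the user, and we prove that questions about single items leave the exponent at $1/2$.
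\end{abstract}

\section{Introduction}

A recommender driven by a contextual bandit algorithm pays for what it learns.
To find out whether a user likes some kind of item, it has to recommend such items.
With $d$ features and $T$ rounds, the resulting regret is of order $d\sqrt T$ up to logarithms~\cite{abbasi,lattimore}.

Zhang, Xie, Li and Lui~\cite{zhang} proposed to lower this cost by occasionally asking the user about \emph{key-terms}, which are weighted groups of items.
Their proposal rests on two beliefs.
The first is that explicit statements are so informative that a few of them matter, and their main experiments use only $O(\log T)$ conversations.
The second is that a question about a key-term is worth more than a question about one item.
The worst-case theory has supported these beliefs only weakly.
The regret bound of their ConUCB algorithm grows like $\sqrt T$, and so do the later bounds of~\cite{wang,yang,liu}.
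This cannot be avoided in the original model~\cite{liu}, where an answer is a linear measurement with as much noise as a click.

To see what that model leaves out, consider a news reader who has a slight preference for basketball over tennis.
Clicks reveal the preference only after many impressions, and the slighter it is, the more impressions are needed.
But she can state it in one word.
We therefore consider answers that are comparisons, and whose reliability does not depend on the size of the difference.
Our question is how much regret one such answer saves.

There are two difficulties.
\emph{(1) When should the agent ask?}
Clicks teach coarse preferences cheaply, so an answer spent on a coarse preference is wasted.
\emph{(2) What should it ask?}
Locating the direction of the preference vector to accuracy $\epsilon$ takes about $(d-1)\log_2(1/\epsilon)$ answers.
Naming an $\epsilon$-optimal policy takes only half as many bits, but the user cannot be asked for the index of a policy.
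This factor of two sits in the exponent of the regret.

We design the Conversational Elimination algorithm (ConElim).
It first learns from rewards alone.
When further learning from rewards would cost too much, it finishes with a search by key-term comparisons that attains the smaller bit count.
Its regret with $B$ answers is that of a traditional bandit algorithm run for only $T4^{-B/(d-1)}$ rounds.

This paper makes the following contributions.
\begin{itemize}
\item We formulate conversational contextual bandit with explicit answers (Section~\ref{sec:model}).
\item We determine its minimax regret up to logarithmic factors, simultaneously in $d$, $T$ and $B$.
The main tool is a comparison search over an arbitrary convex set with the optimal leading constant (Section~\ref{sec:alg}).
\item We find the exact exponent for four baselines: numerical answers, item-level questions, an initial questionnaire, and adversarial contexts.
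Each is polynomially worse (Section~\ref{sec:base}).
\item We extend the exponent to every conversation schedule and to users who make random errors.
An unreliable answer is worth its Shannon capacity (Section~\ref{sec:ext}).
\end{itemize}

\section{Problem Formulation}\label{sec:model}

Throughout, $d\ge2$, $T\ge2$ and $D=d-1$.
We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_V^2=v^\top Vv$, and $\Ball$ for the unit ball of $\R^D$.
Constants are absolute unless stated otherwise.

\subsection{Contextual Bandit}

Let $\mathcal A$ be a finite set of arms.
In round $t$ the agent sees contextual vectors $(x_{a,t})_{a\in\mathcal A}$ from a \emph{catalog} $\mathcal X$, which is a compact subset of the unit ball of $\R^d$.
These tuples are drawn independently from an arbitrary distribution $\mathcal P$ that the agent knows.
This covers a fixed arm set, and random subsets of a known pool as in the simulations of~\cite{zhang}.
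The agent chooses $a_t$ and receives $x_{a_t,t}^\top\theta$ plus conditionally $1$-sub-Gaussian noise.
The preference vector $\theta$ is unknown, with $\|\theta\|\le1$.
The regret and its expectation are
\[
\Reg(T)=\sum_{t=1}^T\Big(\max_{a}x_{a,t}^\top\theta-x_{a_t,t}^\top\theta\Big),\qquad R(T)=\E\Reg(T).
\]
All our lower bounds use standard Gaussian noise.

\subsection{Conversations with Explicit Answers}

As in~\cite{zhang}, a key-term $k$ is a weighting of items, and its vector $\tilde x_k$ is the weighted average of their vectors.
In a conversation the agent names two key-terms $k,k'$, and the user says whether $\tilde x_k^\top\theta\ge\tilde x_{k'}^\top\theta$.
Answers are correct until Section~\ref{sec:ext}.
The agent may hold $B$ conversations in total, in rounds of its choice, after seeing the contexts of the round.

We let the agent compose key-terms, that is, choose the weights.
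So it can ask whether $v^\top\theta\ge0$ for any $v$ in the span of $\mathcal X-\mathcal X$, because each such $v$ is a positive multiple of some $\tilde x_k-\tilde x_{k'}$.
Blends of $d+1$ fixed key-terms that affinely span the catalog give the same questions.

\noindent\textbf{Minimax regret.}
Our object of study is
\[
R^*(T,B)=\sup_{\mathcal A,\mathcal P}\ \inf_{\text{agent}}\ \sup_{\theta,\ \text{noise}}R(T).
\]
It turns out to be governed by the \emph{effective horizon}
\[
n=T\,4^{-B/(d-1)}.
\]

\section{Algorithm \& Theoretical Analysis}\label{sec:alg}

A policy maps the contexts of a round to a distribution over arms.
Following Hanna et al.~\cite{hanna}, we represent a policy by the mean $z$ of the contextual vector that it selects.
These means form a compact convex set $\Z\subseteq\operatorname{conv}\mathcal X$, because the policies form a weak-$*$ compact convex set.
To \emph{play} $z$ is to use a policy with mean $z$ for one round.
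The reward is then $\theta^\top z$ plus $\sqrt2$-sub-Gaussian noise, and the expected regret of the round is
\[
\gap(z)=\max_{z'\in\Z}\theta^\top z'-\theta^\top z\le2.
\]
A point with gap zero is called optimal.

\subsection{ConElim Algorithm}

ConElim is shown in Algorithm~\ref{alg}, where $c_0$ is a sufficiently large constant.
Its arm selection module passes its findings to its key-term selection module in the following form.
A \emph{$w$-certificate} is a triple $(C,\hat\theta,\El)$ in which $C\subseteq\Z$ is a compact convex set containing an optimal point, $\El$ is a possibly degenerate ellipsoid centered at $0$, and
\[
C-C\subseteq\El,\qquad |(\theta-\hat\theta)^\top v|\le w\quad\text{for all }v\in\El .
\]

\begin{algorithm}[h]
\caption{\textbf{ConElim}}\label{alg}
\KwIn{context distribution $\mathcal P$, horizon $T$, conversation budget $B$.}
Set $H=d(d+\log T)$, $\epsilon=\min\{1,(\log_2 dT)^{c_0}4^{-B/D}\}$ and $w=\min\{2,\sqrt{H/(T\epsilon)}\}$\;
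Play without conversing until a $w$-certificate $(C,\hat\theta,\El)$ is obtained (Lemma~\ref{lem:arm})\;
\eIf{$\epsilon<1$}{run \textsc{Search} (Theorem~\ref{thm:search}) with $\epsilon$ and $\delta=1/T$, and take any $z$ in its output\;}{take $z\in\arg\max_{z'\in C}\hat\theta^\top z'$\;}
Play $z$ in all remaining rounds\;
\end{algorithm}

\subsubsection{Arm selection}

This module is standard phased elimination~\cite[Chapter 22]{lattimore}, stopped early.

\begin{lem}\label{lem:arm}
For each $w\in(0,2]$ there is a strategy without conversations such that, with probability at least $1-1/T$, the gaps of the points it plays sum to $O(H/w)$ and it outputs a $w$-certificate unless the horizon ends first.
For $w=2$ it plays no rounds.
\end{lem}

\subsubsection{Key-term selection}

The following theorem is the core of the paper.

\begin{thm}\label{thm:search}
Given a $w$-certificate $(C,\hat\theta,\El)$ and $\epsilon,\delta\in(0,1)$, a randomized procedure \textsc{Search} asks at most
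\[
\frac{d-1}{2}\log_2\frac1\epsilon+O\Big(d\log\log\frac{8d}{\epsilon\delta}\Big)
\]
key-term comparisons and returns a nonempty compact convex set $C'\subseteq C$.
With probability at least $1-\delta$, the set $C'$ contains an optimal point and all its points have gap at most $\epsilon w$.
\end{thm}

The leading constant is optimal: when $C$ is the unit ball, a point is $\epsilon$-optimal for only an $O(\epsilon)^{(d-1)/2}$ fraction of the unit vectors $\theta$.
The procedure has three steps.

\noindent\textbf{Step 0: normalize.}
A few comparisons and a change of coordinates put the problem in the following form.
The set $C\subseteq\R\times\Ball$ has nonempty interior.
Up to a positive factor and an additive constant, the utility of $z=(z_0,\bar z)$ is
\[
\ell_z(x)=z_0+\bar z^\top x
\]
for an unknown $x\in\Ball$.
Comparisons become \emph{threshold questions} of the form ``is $p^\top x\ge s$?''.

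Put $\alpha=\epsilon/6$ and $J=\lceil\log_2\log_2(4/\alpha)\rceil$.
Define accuracies $E_0=4$ and $E_{k+1}=\sqrt{\alpha E_k}$, so that $\alpha\le E_J\le2\alpha$.
Let
\[
K_k(x)=\Big\{z\in C:\ell_z(x)\ge\max_{z'\in C}\ell_{z'}(x)-E_k\Big\},\qquad
\Delta_k(x)=\{\bar z-\bar z':z,z'\in K_k(x)\}.
\]
We measure the variety of the near-optimal policies of user $x$ by the volume of a Minkowski sum,
\[
\omega(x)=\vol\Big(\Ball+\sum_{k=0}^{J-1}E_k^{-1/2}\Delta_k(x)\Big)\Big/\vol(\Ball).
\]

\noindent\textbf{Step 1: locate.}
Tile $\R^D$ by half-open cubes of diameter $\sqrt\alpha$, and keep those that meet $\Ball$.
Using the weights $W$ of Lemma~\ref{lem:weights} below, find the cube $Q$ containing $x$ with at most $\log_2(1/W(Q))+2D$ questions.

\noindent\textbf{Step 2: refine.}
In $J$ stages, measure $x$ more precisely in the directions that separate the surviving policies, and discard the policies shown to be bad.

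\begin{lem}\label{lem:refine}
Step 2 can be carried out so that, with probability at least $1-\delta$, it asks at most $\log_2\omega(x)+O(d\log\log\frac{8d}{\epsilon\delta})$ questions and returns a compact convex subset of $K_J(x)$ containing all maximizers of $\ell_z(x)$ over $C$.
\end{lem}

A user with many different near-optimal policies is expensive in Step 2.
The next lemma says that convexity makes such users rare, so that Step 1 can find them quickly.

\begin{lem}\label{lem:weights}
There are weights $W(Q)$, depending only on $C$ and $\alpha$, such that $\sum_QW(Q)\le1$ and
\[
W(Q)\ge2^{-O(DJ)}\,\alpha^{D/2}\,\omega(x)\qquad\text{for all }x\in Q.
\]
\end{lem}

When the costs of the two steps are added, $\log_2\omega(x)$ cancels and $\frac D2\log_2(1/\alpha)$ remains.

\subsection{Regret Upper Bound of ConElim}

\begin{thm}\label{thm:upper}
If $n\ge1$, then for every $\mathcal P$ and $\theta$, ConElim holds at most $B$ conversations and
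\[
R(T)\le(\log_2 dT)^{O(1)}\min\{n,\ d\sqrt n\}.
\]
\end{thm}

\subsection{Regret Lower Bound}

\begin{thm}\label{thm:lower}
There are constants $c_1,c_2>0$ such that, whenever $n\ge c_1(B+1)$,
\[
R^*(T,B)\ge c_2\min\Big\{n,\ d\sqrt{n/\log T}\Big\}.
\]
This holds even if the agent may ask $B$ arbitrary yes/no questions about $\theta$.
\end{thm}

The two theorems match up to logarithmic factors.
In particular, if also $n\ge d^2$, then
\[
R^*(T,B)=\tilde\Theta\big(d\sqrt T\;2^{-B/(d-1)}\big).
\]
Simply adding $B$ bits to the information in $T$ rewards would give the weaker factor $4^{-B/(d-1)}$ in the lower bound.
Our proof uses a further fact.
An agent with small regret already predicts its rewards well, and so it learns almost nothing from them.

\section{Comparison with Baselines}\label{sec:base}

We now change one feature of the problem at a time.
Fix $d\ge3$ and $\beta\in(0,1/2)$, and let $B=\lfloor\beta(d-1)\log_2T\rfloor$.
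By Section~\ref{sec:alg}, $R^*(T,B)=T^{1/2-\beta+o(1)}$.
We consider four baselines.
\begin{itemize}
\item\textbf{Numerical answers.} The user reports $\tilde x_k^\top\theta$ plus standard Gaussian noise, as in the model of~\cite{zhang}.
\item\textbf{Item-level questions.} Answers are explicit, but the agent may only compare two single items of the catalog or ask for the sign of one item's utility. This is the format of the Arm-Con baseline of~\cite{zhang}, with comparisons added.
\item\textbf{Questionnaire.} The key-term comparisons are adaptive, but all precede the first recommendation.
\item\textbf{Adversarial contexts.} The catalog is the unit ball. The contexts form an arbitrary sequence, fixed in advance and revealed round by round.
\end{itemize}

\begin{thm}\label{thm:base}
The minimax regret of each baseline is $T^{\gamma+o(1)}$, with $\gamma$ as follows.
\begin{center}\upshape
\begin{tabular}{ll}
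\hline
Numerical answers & $1/2$\\
Item-level questions & $1/2$\\
Questionnaire & $\min\{1/2,\ 1-2\beta\}$\\
Adversarial contexts & $\min\{1/2,\ 1-\beta\}$\\
\hline
\end{tabular}
\end{center}
The last row holds for all $\beta\in(0,1)$.
\end{thm}

Every entry exceeds $1/2-\beta$.
The second row proves, for explicit answers, that key-terms are polynomially more valuable than items.
The third shows the importance of timing.
At $\beta=1/4$, a questionnaire leaves the regret at $T^{1/2}$, while the same number of questions asked later brings it to $T^{1/4}$.

\section{Extension of Algorithm}\label{sec:ext}

Real users make mistakes, and they do not accept many questions early on.
Suppose that each answer is flipped independently with a known probability $\eta\in[0,1/2)$.
The capacity of this channel is
\[
\kappa=1+\eta\log_2\eta+(1-\eta)\log_2(1-\eta).
\]
Suppose also that at most $b(t)$ conversations may be held up to round $t$, where $b$ is nondecreasing and integer-valued.
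This is the frequency function of~\cite{zhang}, except that we read it as a cap, so unused conversations may be saved.

\begin{thm}\label{thm:ext}
Fix $d$ and $\eta$, and let $T\to\infty$.
For a schedule $b$, put
\[
n_b=\max\Big\{1,\ \max_{t\le T}\ t\,4^{-\kappa b(t)/(d-1)}\Big\}.
\]
\begin{enumerate}
\item For every $\mathcal P$, some agent has $\Reg(T)\le T^{o(1)}\sqrt{n_b}$ with probability $1-o(1)$ for every $\theta$.
\item For some $\mathcal P$, every agent has $1+\Reg(T)\ge T^{-o(1)}\sqrt{n_b}$ with probability $1-o(1)$ for some $\theta$, even with arbitrary yes/no questions.
\end{enumerate}
The $o(1)$ terms depend only on $T$, $d$ and $\eta$.
\end{thm}

For the logarithmic schedule $b(t)=\lfloor\beta(d-1)\log_2t\rfloor$, the optimal exponent is therefore $\max\{0,\frac12-\kappa\beta\}$.
This theorem concerns regret with high probability.
We do not determine the exponent of the expected regret when $\eta>0$.

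\section{Related Work}

\noindent\textbf{Conversational bandit algorithms.}
Christakopoulou et al.~\cite{christakopoulou} used bandits to ask about items, and Zhang et al.~\cite{zhang} introduced key-terms.
Wang et al.~\cite{wang} and Liu et al.~\cite{liu} improved key-term selection.
The latter give $\tilde O(\sqrt{dT})$ bounds for sufficiently diverse key-terms, and an $\Omega(\sqrt{dT})$ lower bound.
Comparisons between key-terms appear in~\cite{xie,yang,zou}.
In the generalized linear models of~\cite{yang,zou}, a comparison of nearly equal key-terms is nearly a coin toss, unlike our answers.

\noindent\textbf{Bandits with outside information.}
Shufaro et al.~\cite{shufaro} bound Bayesian regret in terms of the information that an agent accumulates.
Other work studies an initial hint in linear bandits~\cite{cutkosky} and a budget of best-action queries in multi-armed bandits~\cite{bacchiocchi}.
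We know of no published matching bounds for linear bandits with a budget of explicit comparisons.

\noindent\textbf{Preference elicitation and convex approximation.}
Bisection finds a linear utility with $O(d\log(d/\epsilon))$ comparisons~\cite{nanongkai,ge}.
Used in ConElim, it would give only the factor $2^{-B/(2(d-1))}$.
Exact optimization over finite sets by comparisons is studied in~\cite{cohenaddad}.
The exponent $(d-1)/2$ comes from the approximation of convex bodies by polytopes~\cite{dudley,bronshtein}, which Nasz\'odi et al.~\cite{naszodi} achieve with $e^{O(d)}\epsilon^{-(d-1)/2}$ vertices.
Those results supply a short list of candidates.
Theorem~\ref{thm:search} shows that comparisons can find a good point with essentially as few bits as are needed to index that list.

Our proofs borrow several techniques.
The volume-product step in Lemma~\ref{lem:weights} adapts the treatment of the logarithmic Laplace transform by Klartag and Milman~\cite{klartag}, which we apply to a sum over several scales.
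A volume product also underlies~\cite{naszodi}.
Lemma~\ref{lem:refine} combines dithered quantization~\cite{schuchman} with elimination based on Gaussian width~\cite{katz}.
The Gaussian mixture bound in the proof of Theorem~\ref{thm:lower} follows Kakade and Ng~\cite{kakade}.

\section{Conclusion}

For contexts with a known distribution, every $d-1$ explicit answers about key-terms halve the minimax regret, and no yes/no questions can do better.
The full gain is lost if the agent asks only about items or only at the start.
Our results concern regret and the number of questions.
We make no claim about running time, and we report no experiments.
An efficient version of \textsc{Search}, the exponent for an unknown context distribution, and the case of a small vocabulary that cannot be blended remain open.

\section{Appendix}

\noindent\textbf{Tools.}
For a convex body $G\subset\R^D$ with $0$ in its interior, let $h_G(y)=\max_{p\in G}p^\top y$, let $G^\circ=\{h_G\le1\}$, and let $\|\cdot\|_G$ be its gauge.
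We use $\vol(\Ball)\le(2\pi e/D)^{D/2}$ and the following published results.
\begin{enumerate}
\item[(F1)] (Figiel, Tomczak-Jaegermann and Pisier; see~\cite{pisier}.)
If $G=-G$, there is a positive definite $A$ such that, for $G'=A^{-1/2}G$ and $u$ uniform on the unit sphere, $\E\|u\|_{G'}=1/2$ and $\E h_{G'}(u)=O(\log(D+1))$.
\item[(F2)] (Bourgain and Milman~\cite{bourgain}.)
$\vol(G)\vol(G^\circ)\ge2^{-O(D)}\vol(\Ball)^2$, whether or not $G$ is symmetric.
\item[(F3)] (Borell~\cite{borell}.)
If $\xi$ is uniform on a convex body and $h$ is a norm, then $\Pb(h(\xi)>t\,\E h(\xi))\le2e^{-ct}$ for all $t>0$, where $c>0$ is a constant.
\item[(F4)] (Dereniowski et al.~\cite[Theorem 1.4]{dereniowski}.)
If threshold answers are flipped independently with a fixed probability $\eta<1/2$, then one of $M$ ordered outcomes can be found with probability $1-\delta$, for $\delta<1/2$, using $\kappa^{-1}\big(\log_2M+O(\sqrt{\log M\log(1/\delta)}+\log(1/\delta))\big)$ questions.
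\end{enumerate}
We also use three elementary facts.
\begin{enumerate}
\item[(E1)] (Weighted search~\cite{gilbert}.)
Let finitely many ordered outcomes have weights $q_i>0$ with $\sum_iq_i\le1$.
Each successive binary digit of $\sum_{j<i}q_j+q_i/2$ is the answer to a threshold question about $i$.
At most $\log_2(1/q_i)+2$ digits determine $i$.
\item[(E2)] If each of the sets $G_0,\dots,G_{J-1}$ is covered by $N$ translates of a corresponding set $G_k'$, then $\vol(\Ball+\sum_kG_k)\le N^J\vol(\Ball+\sum_kG'_k)$.
\item[(E3)] For positive semidefinite $M_0,\dots,M_J$, comparing support functions gives
\[
\Big(\sum_kM_k\Big)^{1/2}\Ball\ \subseteq\ \sum_k\big(M_k^{1/2}\Ball\big)\ \subseteq\ \sqrt{J+1}\,\Big(\sum_kM_k\Big)^{1/2}\Ball.
\]
\end{enumerate}

\noindent\textbf{Proof of Lemma~\ref{lem:arm}:}
\begin{proof}
For $w=2$, take $C=\Z$, $\hat\theta=0$ and the ball of radius $2$.
Otherwise let $C_0=\Z$ and $w_j=2^{-j-1}$.

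In phase $j$, work in the span of $C_j$.
The Kiefer--Wolfowitz theorem~\cite[Theorem 21.1]{lattimore} gives a distribution $\pi$ on at most $d(d+1)/2$ points of $C_j$ whose second moment matrix $M$ satisfies $\|z\|^2_{M^{-1}}\le d$ on $C_j$.
Play each such point $z$ exactly $\lceil m_j\pi(z)\rceil$ times, where $m_j$ is a large constant times $H/w_j^2$.
Let $V\succeq m_jM$ be the design matrix and $\hat\theta$ the least squares estimate from this phase.
The design is fixed when the phase starts, so $\|\hat\theta-\theta\|_V^2=O(d+\log T)$ with probability $1-T^{-2}$~\cite[Chapter 20]{lattimore}.
On this event, $|(\theta-\hat\theta)^\top v|\le w_j$ on
\[
\El=\{v:\|v\|_{V^{-1}}\le2\sqrt{d/m_j}\}\supseteq C_j-C_j.
\]

If $w_j\le w$, output $(C_j,\hat\theta,\El)$.
Otherwise let $C_{j+1}$ consist of the points of $C_j$ whose estimated utility is within $w_j$ of the largest.
It contains the optimal points, and its gaps are at most $2w_j$.
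So the gaps in phase $j$ sum to $O(H/w_j)$, and these bounds add up to $O(H/w)$.
A union bound over at most $T$ phases finishes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:search}:}
\begin{proof}
We first carry out Step 0.
Translate $C$ to contain $0$, and restrict $\theta$, $\hat\theta$ and $\El$ to the span of $C$.
If this span has dimension at most one, a single question finds an optimal point.
Otherwise call its dimension $d$, which can only lower the claimed bound.
Choose coordinates in which $\El$ is the unit ball.
Then $C$ lies in the unit ball and $\|\theta-\hat\theta\|\le w$.
We may assume $\theta\ne0$, since otherwise every nonempty output is correct.

We find a unit vector $u$ and a number $r>0$ such that
\begin{equation}\label{eq:chart}
\theta=\lambda(ru+x),\qquad x\perp u,\qquad\|x\|\le1,\qquad0<\lambda\le3w.
\end{equation}
If $\|\hat\theta\|\ge2w$, take $u=\hat\theta/\|\hat\theta\|$ and $r=\|\hat\theta\|/(2w)$.
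Then $\lambda=\theta^\top u/r\in[w,3w]$ and $\lambda\|x\|\le w$.

If $\|\hat\theta\|<2w$, then $\|\theta\|\le3w$.
Ask for the sign of each coordinate, and find a coordinate $i$ of largest absolute value.
By binary search, round each $|\theta_j|/|\theta_i|$ down to $0$ or to a number $2^{-k}$ with $0\le k\le\lceil\log_24d\rceil$.
This takes $O(d\log\log8d)$ questions in total.
It gives, up to a positive factor, a vector $v$ with $|v_j-\theta_j|\le\max\{|\theta_j|/2,\ |\theta_i|/(4d)\}$.
Hence $\|v-\theta\|^2\le\|\theta\|^2/2$, and $v$ is within $45^\circ$ of $\theta$.
So \eqref{eq:chart} holds with $u=v/\|v\|$ and $r=1$.

Let $z_0=r\,u^\top z$, and let $\bar z$ be the projection of $z$ on $u^\perp\cong\R^D$.
Then $\theta^\top z=\lambda\ell_z(x)$.
For $p\perp u$, we have $p^\top x\ge s$ exactly when $\theta^\top(p-su/r)\ge0$, so threshold questions are comparisons.

In Step 1, find the coordinates of $Q$ one at a time by (E1), using the marginal of $W$ conditioned on the coordinates already found.
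The costs add up to at most $\log_2(1/W(Q))+2D$.
By Lemma~\ref{lem:weights}, this is at most
\[
\tfrac D2\log_2(1/\alpha)-\log_2\omega(x)+O(DJ).
\]
Adding the bound of Lemma~\ref{lem:refine} gives the claimed count, with probability at least $1-\delta$.
On the same event, the output contains an optimal point and has gaps at most $\lambda E_J\le6w\alpha=\epsilon w$.
To make the count hold always, stop and return $C$ if it is about to be exceeded.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:refine}:}
\begin{proof}
We maintain a convex body $C_k$, a positive definite matrix $V_k$ and an estimate $\hat x_k$ such that
\[
C_k\subseteq K_k(x),\qquad C_k\text{ contains all maximizers},\qquad\|\hat x_k-x\|^2_{V_k}\le D/4.
\]
This holds for $C_0=\{z\in C:z_0\ge\max_{z'\in C}z'_0-2\}$, $V_0=(D/\alpha)I$ and the center $\hat x_0$ of $Q$.

\emph{Choice of precision.}
In stage $k$, apply (F1) to $G_k=\{\bar z-\bar z':z,z'\in C_k\}$, obtaining $A_k$ and $G'=A_k^{-1/2}G_k$.
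By Markov's inequality, $G'$ contains half of the sphere, so $\vol(G'\cap\Ball)\ge\vol(\Ball)/2$.
A maximal disjoint family of translates of $\frac12(G'\cap\Ball)$ centered in $\Ball$ thus has at most $2\cdot3^D\le6^D$ members.
The translates of $G'$ with the same centers cover $\Ball$.
Hence
\begin{equation}\label{eq:cover1}
A_k^{1/2}\Ball\text{ is covered by }6^D\text{ translates of }G_k\subseteq\Delta_k(x).
\end{equation}
Let $L\ge1$ be a large constant times $\log(D+1)\log(2J/\delta)$, and set
\[
V_{k+1}=V_k+DL^2A_k/E_{k+1}^2.
\]

\emph{Questions.}
Choose a matrix $\Phi$ with $\Phi^\top V_{k+1}\Phi=I$ and $\Phi^\top V_k\Phi=\operatorname{diag}(\sigma_i^{-2})$, where $\sigma_i\ge1$.
The vector $y=\Phi^{-1}(x-\hat x_k)$ satisfies $\sum_i(y_i/\sigma_i)^2\le D/4$.
Draw $\zeta$ uniformly from $[-\frac12,\frac12]^D$.
For each $i$, find the integer $m_i=\lfloor y_i+\zeta_i+\frac12\rfloor$ by (E1), giving each of the finitely many possible values $m$ the weight $2^{-|m|/\sigma_i}/(4\sigma_i)$.
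These weights sum to at most $(1+2\sigma_i/\ln2)/(4\sigma_i)\le1$.
Since $|m_i|\le|y_i|+1$, the stage costs at most
\begin{equation}\label{eq:stage}
\sum_i\big(\log_2\sigma_i+|y_i|/\sigma_i+5\big)\le\frac12\log_2\frac{\det V_{k+1}}{\det V_k}+6D
\end{equation}
questions.
Put $\hat x_{k+1}=\hat x_k+\Phi(m-\zeta)$.
Then $\hat x_{k+1}-x=\Phi\xi$, where $\xi$ is uniform on $[-\frac12,\frac12]^D$ given the past.
In particular, $\|\hat x_{k+1}-x\|_{V_{k+1}}^2\le D/4$.

\emph{Elimination.}
Let $g$ be a standard Gaussian vector.
In the convex order, each $\xi_i$ is dominated by $\frac12\operatorname{sign}g_i$, and hence by $g_i$.
Also $\Phi\Phi^\top=V_{k+1}^{-1}\preceq E_{k+1}^2A_k^{-1}/(DL^2)$.
Therefore
\[
\E h_{G_k}(\Phi\xi)\le\E h_{G_k}(\Phi g)\le\frac{E_{k+1}}{L\sqrt D}\,\E h_{G'}(g)=O\Big(\frac{E_{k+1}\log(D+1)}{L}\Big).
\]
By (F3), with probability at least $1-\delta/J$ we have $h_{G_k}(\hat x_{k+1}-x)\le E_{k+1}/2$.
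This means that every difference of utilities within $C_k$ is estimated to within $E_{k+1}/2$.
So the invariant is preserved by
\[
C_{k+1}=\Big\{z\in C_k:\ell_z(\hat x_{k+1})\ge\max_{z'\in C_k}\ell_{z'}(\hat x_{k+1})-E_{k+1}/2\Big\}.
\]
We return $C_J$.

\emph{Total cost.}
Suppose that all stages succeed.
The bounds \eqref{eq:stage} telescope to $\frac12\log_2\det(V_0^{-1}V_J)+6DJ$.
Since $E_{k+1}^2=\alpha E_k$, we have $V_0^{-1}V_J=I+L^2\sum_kA_k/E_k$.
By (E3), (E2) and \eqref{eq:cover1},
\[
\det(V_0^{-1}V_J)^{1/2}\le L^D\,\frac{\vol\big(\Ball+\sum_kE_k^{-1/2}A_k^{1/2}\Ball\big)}{\vol(\Ball)}\le L^D6^{DJ}\omega(x).
\]
Both $J$ and $\log L$ are $O(\log\log\frac{8d}{\epsilon\delta})$, which gives the claim.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:weights}:}

Put $\tau_k=E_k/d$.
For $y\in\R^D$, let $\mu_{k,y}$ be the probability measure on $C$ with density proportional to $e^{\ell_z(y)/\tau_k}$.
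We first relate these measures to the sets $\Delta_k(x)$.

\begin{lem}\label{lem:cover}
Let $\KL(\nu\|\mu_{k,x})\le d$, and let $\Sigma$ be the covariance of $\bar z$ under $\nu$.
Then $\Delta_k(x)$ is covered by $2^{O(d)}$ translates of $8\sqrt d\,\Sigma^{1/2}\Ball$.
\end{lem}

\begin{proof}
Write $\mu=\mu_{k,x}$ and $\tau=\tau_k$.
Let $\psi(z)=\max_{z'\in C}\ell_{z'}(x)-\ell_z(x)$ and $S_t=\{z\in C:\psi(z)\le tE_k\}$, so that $S_1=K_k(x)$.
For $t\ge1$, shrinking $S_t$ by the factor $t$ towards a maximizer maps it into $S_1$.
Hence $\vol(S_t)\le t^d\vol(S_1)$, and
\[
\int_Ce^{-\psi/\tau}\ge e^{-d}\vol(S_1),\qquad
\int_Ce^{-\psi/(2\tau)}\le\sum_{j\ge0}\big((j+1)e^{-j/2}\big)^d\vol(S_1)\le7^d\vol(S_1).
\]
So $\mu$ has density at most $e^d/\vol(S_1)$, and $\ln\E_\mu e^{\psi/(2\tau)}\le3d$.
The Donsker--Varadhan inequality gives $\E_\nu\psi\le2\tau(d+3d)=8E_k$, so $\nu(S_{32})\ge3/4$.

Let $\mathcal F\subset\R^d$ be the image of the ball of radius $2\sqrt d$ under the square root of the covariance of $\nu$.
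By Markov's inequality, $\E_\nu z+\mathcal F$ also has $\nu$-measure at least $3/4$.
Its intersection $P$ with $S_{32}$ therefore has $\nu(P)\ge1/2$.
From $\KL(\nu\|\mu)\ge\nu(P)\ln(1/\mu(P))-\ln2$ we get $\mu(P)\ge e^{-2d}/4$.
Hence $\vol(P)\ge e^{-3d}\vol(S_1)/4$.

Take a maximal disjoint family of sets $z_i+P$ with $z_i\in S_1$.
They lie in $S_{32}+S_{32}$, which has volume at most $64^d\vol(S_1)$, so there are $2^{O(d)}$ of them.
By maximality, the sets $z_i+P-P\subseteq z_i+2\mathcal F$ cover $S_1$.
Thus $2^{O(d)}$ translates of $4\mathcal F$ cover $S_1-S_1$.
Projecting on the last $D$ coordinates proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Define
\[
f_k(y)=\tau_k\ln\int_Ce^{\ell_z(y)/\tau_k}\,dz,\qquad F(y)=\tfrac12\|y\|^2+\sum_{k=0}^{J-1}f_k(y).
\]
Then $\nabla f_k(y)\in\Ball$ is the mean of $\bar z$ under $\mu_{k,y}$, and $\tau_k\nabla^2f_k(y)$ is its covariance.
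So $F$ is smooth and $1$-strongly convex, and $\nabla F$ is injective and moves each point by at most $J$.

\emph{The weights.}
Let $Q^+$ be the set of points within distance $2\sqrt\alpha$ of $Q$.
Then $Q^+\subseteq3\Ball$.
If $y\in Q^+$, then $Q\subseteq y+3\sqrt\alpha\,\Ball$.
Comparing volumes, each $y$ lies in at most $(3\sqrt D)^D\vol(\Ball)\le13^D$ sets $Q^+$.
The images $\nabla F(Q^+)$ have the same bound on their overlap, and they lie in $(J+3)\Ball$.
So the weights
\[
W(Q)=\frac{\vol(\nabla F(Q^+))}{13^D(J+3)^D\vol(\Ball)}
\]
sum to at most one.

\emph{Two lower bounds on the image.}
Fix $x\in Q$.
Let $\phi(v)=F(x+v)-F(x)-\nabla F(x)^\top v$, and define $\phi_k$ from $f_k$ in the same way, so that $0\le\phi_k\le\phi$.
Let $U=\{\phi\le\alpha\}$.
Since $\phi(v)\ge\|v\|^2/2$, we have $x+U\subseteq Q^+$.

For $p\in\alpha U^\circ$, the function $\phi(v)-p^\top v$ vanishes at $0$ and is nonnegative on the boundary of $U$.
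It therefore has a minimizer in the interior of $U$, where $\nabla\phi=p$.
This gives
\[
\vol(\nabla F(Q^+))\ge\alpha^D\vol(U^\circ).
\]
Next, let $y$ minimize $\det\nabla^2F$ over $x+\frac12U$.
The change of variables formula gives
\[
\vol(\nabla F(Q^+))\ge2^{-D}\vol(U)\det\nabla^2F(y).
\]
Multiplying the two bounds and applying (F2), we obtain
\begin{equation}\label{eq:W}
W(Q)\ge2^{-O(DJ)}\,\alpha^{D/2}\,\big(\det\nabla^2F(y)\big)^{1/2}.
\end{equation}

\emph{From the Hessian to $\omega(x)$.}
Let $v=y-x$, so that $2v\in U$.
By convexity of $\phi_k$,
\[
\tau_k\KL(\mu_{k,y}\|\mu_{k,x})=\nabla\phi_k(v)^\top v-\phi_k(v)\le\phi_k(2v)-2\phi_k(v)\le\alpha\le d\,\tau_k .
\]
So Lemma~\ref{lem:cover} applies to $\nu=\mu_{k,y}$ for every $k$.
It shows that $E_k^{-1/2}\Delta_k(x)$ is covered by $2^{O(d)}$ translates of $8(\nabla^2f_k(y))^{1/2}\Ball$.
By (E2) and (E3),
\[
\omega(x)\le2^{O(dJ)}\big(8\sqrt{J+1}\big)^D\big(\det\nabla^2F(y)\big)^{1/2}.
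\]
Together with \eqref{eq:W} and $d\le2D$, this proves the lemma.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}:}
\begin{proof}
Since $n\ge1$, we have $1\le T\epsilon\le(\log_2dT)^{c_0}n$.
If $\epsilon<1$, then by Theorem~\ref{thm:search} the number of questions is at most
\[
B-\tfrac{c_0D}{2}\log_2\log_2(dT)+O\big(d\log\log(8dT^2)\big),
\]
which is at most $B$ when $c_0$ is large.
Outside an event of probability $2/T$, the final point $z$ has gap at most $\epsilon w$.
This is also true when $\epsilon=1$, by the definition of a certificate.
The exceptional event contributes at most $4$ to $R(T)$.
If $w=2$, then $T\epsilon\le H/4$ and $R(T)=O(T\epsilon)$.
Otherwise $T\epsilon>H/4$ and $R(T)=O(H/w+T\epsilon w)=O(\sqrt{HT\epsilon})$.
In both cases $R(T)=O(\min\{T\epsilon,\sqrt{HT\epsilon}\})$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
\begin{proof}
We prove a more general claim, for use in Theorem~\ref{thm:ext}.
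Let the answers be flipped with probability $\eta\ge0$.
Let $Y$ be the product, over the questions asked, of $2(1-\eta)$ for a correct answer and $2\eta$ for a wrong one.
Fix $B'\ge0$ and $\Lambda\ge80$, and put
\[
n'=T4^{-B'/D},\qquad m=\lfloor\log_2T\rfloor+1,\qquad v=\min\{D^2/m,\ n'/\Lambda^2\}.
\]
We claim that if $n'\ge128\Lambda^2(B+1)$, then for some $\mathcal P$ and some prior on $\theta$, every agent satisfies
\begin{equation}\label{eq:claim}
\Pb\Big(\Reg(T)\ge\frac{\sqrt{vn'}}{128\Lambda}\Big)\ge1-\frac{19}{\Lambda}-e^{-n'/(64\Lambda^2)}-\Pb(Y>2^{B'}).
\end{equation}
For $\eta=0$, $B'=B$ and $\Lambda=80$, the right side exceeds $1/2$, and the theorem follows.
By conditioning on its random seed, we may take the agent to be deterministic.

\emph{The instance.}
Let $\rho=\Lambda\sqrt{v/(Dn')}\le D^{-1/2}$.
Let $\theta=\frac12(1,\vartheta)$, with $\vartheta$ uniform on $[-\rho,\rho]^D$.
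In each round, draw $u$ uniformly from the same cube and offer the arms
\[
x_s=\frac{1}{2\sqrt D}(-s^\top u,\ s),\qquad s\in\{\pm1\}^D.
\]
All norms are at most one.
Arm $s$ has mean reward $s^\top(\vartheta-u)/(4\sqrt D)$.
Its regret is the sum of $|\vartheta_i-u_i|/(2\sqrt D)$ over the coordinates with the wrong sign, which is at most $G=\rho\sqrt D$.

\emph{Small regret gives good estimates.}
Let $s_t$ be the arm played in round $t$ if no question is asked in that round, and the all-ones vector otherwise.
Let $r_t$ be the regret of $s_t$.
Then $\Reg(T)\ge\sum_tr_t-BG$.
The vector $s_t$ is a function of the earlier history and the current $u$.
Averaging over $u$, define $\hat\vartheta_t=\rho\,\E_us_t$ and $g_t=\E_ur_t$.

Let $q_i$ be the probability over $u$ that the $i$th sign of $s_t$ is wrong.
Since $\vartheta_i=\rho\,\E_u\operatorname{sign}(\vartheta_i-u_i)$, we have $|\hat\vartheta_{t,i}-\vartheta_i|\le2\rho q_i$.
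Since $\Pb_u(|\vartheta_i-u_i|\le a)\le a/\rho$, we also have
\[
\E_u\big[|\vartheta_i-u_i|\,\mathbf 1\{\text{sign }i\text{ is wrong}\}\big]\ge\int_0^{\rho q_i}(q_i-a/\rho)\,da=\rho q_i^2/2.
\]
Therefore
\begin{equation}\label{eq:S}
\sum_tg_t\ge\frac{S}{16G},\qquad\text{where }S=\sum_{t=1}^T\|\hat\vartheta_t-\vartheta\|^2.
\end{equation}

\emph{Good estimates make the rewards uninformative.}
For $0\le j<m$, epoch $j$ consists of the rounds in $[2^j,2^{j+1})$.
Let $\bar\vartheta_j$ be the average of $\hat\vartheta_t$ over the integers $t\in(2^{j-1},2^j]$.
It is known before epoch $j$ starts, and convexity gives $\sum_j2^j\|\bar\vartheta_j-\vartheta\|^2\le2S$.

Define a reference law $\Qb$ with the same prior and contexts.
Under $\Qb$ the answers are fair coins.
The rewards of epoch $j$ are generated with a fresh $\vartheta'\sim N(\bar\vartheta_j,\sigma_j^2I)$ in place of $\vartheta$, where $\sigma_j^2=D/(m2^j)$.
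If $\mathcal L_j$ is the likelihood function of the rewards in epoch $j$, then
\[
\frac{d\Pb}{d\Qb}=Y\prod_j\frac{\mathcal L_j(\vartheta)}{\int\mathcal L_j\,dN(\bar\vartheta_j,\sigma_j^2I)}.
\]
Change measure to $N(\vartheta,\sigma_j^2I)$ in each integral and apply Jensen's inequality.
The coefficient vector of $\vartheta$ in each mean reward has norm $1/4$, so on every history
\[
\ln\int\mathcal L_j\,dN(\bar\vartheta_j,\sigma_j^2I)\ge\ln\mathcal L_j(\vartheta)-\frac{2^j\sigma_j^2}{32}-\frac{\|\bar\vartheta_j-\vartheta\|^2}{2\sigma_j^2}.
\]
Hence $d\Pb/d\Qb\le Y\exp(D/32+mS/D)$.
This is at most $2^{B'}e^{2D}$ when $S\le v$ and $Y\le2^{B'}$.

Under $\Qb$ the history is independent of $\vartheta$.
If $S\le v$, then $\vartheta$ is within $\sqrt{v/T}$ of $\frac1T\sum_t\hat\vartheta_t$.
Comparing volumes,
\[
\Qb(S\le v)\le\Big(\frac{2.5\sqrt{v/T}}{\rho\sqrt D}\Big)^D=(2.5/\Lambda)^D\,2^{-B'}.
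\]
Thus $\Pb(S\le v)\le19/\Lambda+\Pb(Y>2^{B'})$.

\emph{Conclusion.}
Let $\Gamma=v/(16G)=\sqrt{vn'}/(16\Lambda)$, so that $\Gamma/G=n'/(16\Lambda^2)\ge8B$.
By \eqref{eq:S}, $S>v$ implies $\sum_tg_t\ge\Gamma$.
A random variable $X\in[0,1]$ satisfies $\E e^{-X}\le e^{-\E X/2}$, so $\E\exp\big(\sum_t(g_t/2-r_t)/G\big)\le1$.
Hence the probability that $\sum_tg_t\ge\Gamma$ and $\sum_tr_t\le\Gamma/4$ is at most $e^{-\Gamma/(4G)}$.
Outside these events, $\Reg(T)\ge\Gamma/4-BG\ge\Gamma/8$.
This proves \eqref{eq:claim}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:base}:}
\begin{proof}
Here constants may depend on $d$ and $\beta$, and $T$ is large.

\emph{Upper bounds.}
The algorithm of~\cite{abbasi} attains the exponent $1/2$ in all four cases.
For the questionnaire, run \textsc{Search} at the start with the trivial $2$-certificate, which gives regret $\tilde O(T4^{-B/D})$.
For adversarial contexts, carry out Step 0 on the unit ball, bisect each coordinate of $x$, and play greedily.
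This gives regret $O(T2^{-B/D})$.

\emph{Numerical answers.}
Use the arms $\pm e_1$ and $\theta=\pm e_1/(4\sqrt T)$.
There are at most $2T$ observations, so the two laws have divergence at most $1/4$.
By Pinsker's inequality, the regret is $\Omega(\sqrt T)$ under one of them.

\emph{Item-level questions.}
We use three coordinates.
Let $m=8(B+1)$, $\rho=1/(8\sqrt T)$ and $u_j=(\cos\frac{2\pi j}{m},\sin\frac{2\pi j}{m})$.
The users are $\theta_0=\frac12(1,0,0)$ and $\theta_j=\frac12(1,\rho u_j)$ for $1\le j\le m$.
The catalog consists of the items
\[
a_i=\big(\tfrac{i}{2m},0,0\big),\qquad a_i'=a_i+\tfrac12\big(-\rho\cos\tfrac\pi m,\ u_i\big),\qquad1\le i\le m.
\]
Each round offers a uniformly random pair $\{a_i,a_i'\}$.
For all these users, both items of pair $i$ have utility within $\rho/2$ of $i/(4m)$.
So all signs, and all comparisons across pairs, are the same for every user.
Within pair $i$, only user $\theta_i$ prefers $a_i'$, and she does so by at least $\rho/(2m^2)$.
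User $\theta_0$ prefers $a_i$ by at least $\rho/8$.

Under $\theta_0$, some pair $j$ is compared with probability at most $1/8$.
It is offered at least $T/(2m)$ times with probability at least $7/8$.
If $a_j'$ is played at least $T/(4m)$ times with probability at least $1/4$, the regret under $\theta_0$ is $\Omega(\sqrt T/m)$.
Otherwise, with probability at least $1/2$, pair $j$ is never compared and $a_j$ is played at least $T/(4m)$ times.
Generating the rewards from $\theta_j$ changes this probability by at most $1/64$, by Pinsker's inequality, since the means move by at most $\rho/4$.
Also generating the answers from $\theta_j$ does not change it further.
So the regret under $\theta_j$ is $\Omega(\sqrt T/m^3)$.

\emph{Questionnaire.}
The arm set is a fixed finite subset of the unit sphere, so fine that measuring regret against the whole sphere changes it by at most $1$.
Measured in this way, playing $y$ against a unit vector $\theta$ costs $\frac12\|y-\theta\|^2$.
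Let $\theta(x)=(1,x)/\|(1,x)\|$ with $x$ uniform on $[0,1]^D$, and fix the agent's seed.

The answers divide the cube into at most $2^B$ convex cells.
The cells of volume at least $2^{-B-1}$ fill at least half of it.
Such a cell $P$ has diameter at least $2^{-B/D}/2$.
Let $v$ point along a diameter and have length $s=\min\{T^{-1/4},2^{-B/D}/(8D)\}$.
Shrinking $P$ towards the two ends of the diameter shows that
\[
\vol(P\cap(P-v))\ge\big(1-\tfrac1{4D}\big)^D\vol(P)\ge\tfrac34\vol(P).
\]
For $x$ in this intersection, $\theta=\theta(x)$ and $\theta'=\theta(x+v)$ give the same answers, and $\delta=\|\theta-\theta'\|$ lies in $[s/d,s]$.
Let $R$ and $R'$ be their expected regrets.
Since $y^\top(\theta-\theta')=(y-\theta)^\top(\theta-\theta')+\delta^2/2$, the divergence between the two histories is at most $2\delta^2R+T\delta^4/4$.
So either $R>T\delta^2$, or the divergence is at most $9/4$.
The costs of any $y$ under $\theta$ and $\theta'$ sum to at least $\delta^2/4$.
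In the second case, the Bretagnolle--Huber inequality therefore gives $R+R'\ge e^{-9/4}T\delta^2/8$.
Integrating over $x$, the Bayes regret is $\Omega(Ts^2)=\Omega(\min\{\sqrt T,T4^{-B/D}\})$.

\emph{Adversarial contexts.}
Let $\theta=(1,x)/\sqrt d$ with $x$ uniform on $[0,1]^D$.
Put $m=\lceil(B+3)/D\rceil$ and $\Delta=\frac12\min\{2^{-m},T^{-1/2}\}$.
Use $mD$ blocks of $\lfloor T/(mD)\rfloor$ rounds, indexed by $i\le D$ and $j\le m$ and ordered by increasing $j$.
Block $(i,j)$ offers the two arms $\pm\Delta2^j(-u,e_i)$, where $u$ is the midpoint of the dyadic interval of length $2^{1-j}$ containing $x_i$.
These arms depend only on the first $j-1$ binary digits of $x_i$, and the $j$th digit decides which is better.

With pure noise for rewards and fair coins for answers, the most played arm is the better one in every block with probability $2^{-mD}$.
Correct answers multiply this probability by at most $2^B$, giving at most $1/8$.
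True rewards, whose means are at most $\Delta$ in absolute value, add at most $1/4$ by Pinsker's inequality.
Each $2^j|x_i-u|$ is uniform on $[0,1]$, so all of them exceed $1/(8mD)$ with probability at least $7/8$.
Hence, with probability at least $1/2$, some block has regret $\Omega(T\Delta/m^2)$.
This is $\tilde\Omega(\min\{\sqrt T,T2^{-B/D}\})$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:ext}:}
\begin{proof}
Write $\lambda=\log_2T$.
Constants may depend on $d$ and $\eta$.

\emph{Upper bound.}
Suppose that $C$ contains an optimal point and has gaps at most $g$.
By John's theorem, some ellipsoid satisfies $C-C\subseteq\El\subseteq\sqrt d\,(C-C)$, so $(C,0,\El)$ is a $\sqrt d\,g$-certificate.
Let $\epsilon=2^{-\lambda^{2/3}}$.
A \emph{session} runs \textsc{Search} with accuracy $\epsilon/\sqrt d$ and $\delta=1/T$.
It replaces $g$ by $\epsilon g$.

Apart from $O(1)$ single questions, a session consists of $O(\log\lambda)$ weighted searches, which read $\frac D2\lambda^{2/3}+O(\log\lambda)$ digits in total.
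Read the digits in blocks of $\lceil\lambda^{1/3}\rceil$, and treat a single question as one block.
Each block is a search among ordered outcomes.
By (F4), it can be read with failure probability $\lambda^{-2}$ using $(1+o(1))\lambda^{1/3}/\kappa$ questions.
So a successful session needs at most $q=(1+o(1))D\lambda^{2/3}/(2\kappa)$ questions, and we cut every session off at this number.

Run Lemma~\ref{lem:arm} with $w=n_b^{-1/2}$, and keep the points whose estimated utility is within $w$ of the largest.
Their gaps are at most $2w$.
From then on, play any point of the current set.
Hold the $k$th session as soon as $b(t)\ge kq$, for $k\le\lceil\lambda^{1/3}\rceil$.
There are $O(\lambda)$ blocks in all, so everything succeeds with probability $1-o(1)$.
In that case, the gap in each later round $t$ is at most
\[
2w\max\{1/T,\ \epsilon^{b(t)/q-1}\}\le2w\big(1/T+T^{o(1)}n_b/t\big).
\]
Here we used $\epsilon^{b(t)/q}=4^{-(1-o(1))\kappa b(t)/D}\le\min\{1,n_b/t\}^{1-o(1)}$.
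So all gaps sum to at most some $\Gamma=T^{o(1)}\sqrt{n_b}$.

The gaps are predictable.
The regret accumulated in the rounds where their running sum is at most $\Gamma$ therefore has mean at most $\Gamma$.
By Markov's inequality, $\Reg(T)\le\lambda\Gamma$ with probability $1-o(1)$.

\emph{Lower bound.}
We may assume $n_b>1$.
Let $t$ attain the maximum in its definition, and let $B=b(t)$, which is then $O(\lambda)$.
Apply \eqref{eq:claim} to the first $t$ rounds, with $B'=\kappa B+\lambda^{2/3}$ and $\Lambda=\lambda$.
Then $n'=T^{-o(1)}n_b$.
If $n'<\lambda^4$, then $n_b=T^{o(1)}$ and there is nothing to prove.
Otherwise the hypothesis of \eqref{eq:claim} holds for large $T$.
The variable $\log_2Y$ is a random walk with steps of mean $\kappa$ and bounded variance, stopped after at most $B$ steps.
By Kolmogorov's maximal inequality, $\Pb(Y>2^{B'})=O(B/\lambda^{4/3})=o(1)$.
So $\Reg(T)\ge\Reg(t)\ge T^{-o(1)}\sqrt{n_b}$ with probability $1-o(1)$ under the prior, and hence for some $\theta$.
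\end{proof}

\end{document}
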